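# TWO-POINT CONCENTRATION OF THE ESTIMATED NUMBER OF COMPONENTS IN NORMAL AND POISSON MIXTURES WITH COMPACTLY SUPPORTED MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

The maximum-penalized-likelihood estimator of a mixing distribution is studied for unit-variance normal mixtures and for Poisson mixtures. The true mixing distribution has compact support (away from 0 in the Poisson case), but neither the number nor the location of the fitted components is restricted. When the true number of components is infinite, the number selected by BIC is known to diverge. It is shown that, with probability 1, this number is eventually one of two consecutive nonrandom integers. It is asymptotic to $\log n/(2\log\log n)$ if the mixing distribution has a positive density on an interval. In the infinite case the loss of the fitted density, in a divergence equivalent to squared Hellinger distance, has upper limit exactly 1 on the scale $(\log n)/n$. The concentration result extends to nonrandom linear penalties whose slope is $o(n)$ and at least of order $\log n$.

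*Key words and phrases.* Mixture distribution, maximum penalized likelihood, BIC, Gauss quadrature, exponential sums.

## 1. Introduction

Let $Y_1,Y_2,\ldots$ be independent observations from the density $p_*=p_{F^*}$ with respect to a measure $\mu$, where

$$p_F(y)=\int_\Theta p(y,\theta)\,dF(\theta), \tag{1}$$

and write $l_n(F)=\sum_{i\le n}\log p_F(Y_i)$. The number of support points of $F^*$ is denoted by $m^*\le\infty$. Leroux (1992) estimated $m^*$ by the maximizer $\hat m_n$ of a penalized likelihood. His Theorem 4 shows, for general families and penalties of size $o(n)$, that the fitted mixing distribution converges weakly to $F^*$ and that $\liminf\hat m_n\ge m^*$, with probability 1.

For finite $m^*$ this theorem has been sharpened several times. Keribin (2000) proved that $\hat m_n$ is consistent when the order is bounded and $\Theta$ is compact. Chambaz, Garivier and Gassiat (2009) treated normal and Poisson models without a bound on the order, using penalties heavier than BIC. Gassiat and van Handel (2013) removed that bound for BIC in location mixtures, with $\Theta$ compact or, in the normal case, slowly expanding. They also showed that the minimal penalty has order $\log\log n$. Recent work includes Nguyen and Nguyen (2025) and Gassiat and Naulet (2026).

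These results do not describe how $\hat m_n$ diverges when $m^*=\infty$, as it does for every continuous $F^*$. An upper bound follows from Polyanskiy and Wu (2020), who showed that the unpenalized estimator has $O(\log n)$ components for light-tailed normal and Poisson mixtures. The related deterministic problem concerns

$$K_m=\inf_{F\in\mathscr F_m}K(F^*,F),\qquad K(F^*,F)=\int p_*\log(p_*/p_F)\,d\mu, \tag{2}$$

where $\mathscr F_m$ is the set of distributions with at most $m$ support points. For normal mixtures, Wu and Verdú (2010) bounded approximation errors by Gauss quadrature. Ma, Wu and Yang (2024) found, up to constant factors, the worst-case number of components needed for a given accuracy.

We locate $\hat m_n$ to within one unit, for normal and Poisson mixtures with $F^*$ compactly supported in the interior of $\Theta$. Under BIC, and under the other penalties in condition 3 below, the procedure stops where $nK_m$ crosses the price of one component. Two facts are responsible. First, no mixing distribution gains more than $o(\log n)$ in log-likelihood over $F^*$, although the gain is unbounded when $m^*=\infty$ [Zhang and Volgushev (2026)]. Second, $K_{m+1}\le CK_m/m^2$, however irregular $F^*$ may be. The second fact is a quantitative form of the strict decrease in Leroux's Lemma 3, and it is the main step.

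Section 2 defines the estimator and gives an example. The results are stated and proved in Section 3, the principal one being Theorem 4.

## 2. Choosing the number of components

Let $\hat F_m$ maximize $l_n$ over $\mathscr F_m$; its existence follows from Lindsay (1983). Let $\hat m_n$ be any maximizer, over all $m\ge1$, of

$$l_n(\hat F_m)-ma_n. \tag{3}$$

The price $a_n>0$ may depend on the data. For a scalar parameter, BIC differs from (3) with $a_n=\log n$ only by a term that does not involve $m$.

The population counterpart of (3) is the minimization of $nK_m+ma_n$, as in the index of resolvability of Barron and Cover (1991). We compare $\hat m_n$ with

$$m_n=\min\{m:\ nK_m\le2a_n\}, \tag{4}$$

which is nonrandom whenever $a_n$ is. The size of $K_m$ will be expressed through

$$h_m=\min\Big\{\int Q^2\,dF^*:\ Q\text{ a monic polynomial of degree }m\Big\}.$$

The minimum is attained by the $m$th orthogonal polynomial of $F^*$.

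EXAMPLE. Suppose that normal means, or Poisson rates, are uniformly distributed on $[a,b]$, with $a>0$ in the Poisson case. Theorem 4 and its corollary show that, with probability 1, BIC eventually selects $m_n$ or $m_n+1$ components, and that

$$\hat m_n=\frac{\log n}{2\{\log\log n-\log\log\log n-1-\log\kappa_0+o(1)\}}. \tag{5}$$

Here $\kappa_0=(b-a)^2/16$ for the normal family and $\kappa_0=(b-a)^2/(16b)$ for the Poisson family. To first order, the selected number of components depends only on the sample size.

## 3. Large-sample results

We use three conditions.

1. Either $p(\cdot,\theta)$ is the $N(\theta,1)$ density and $\Theta=\mathbb R$, or it is the Poisson probability function with mean $\theta$ and $\Theta=[0,\infty)$. The measure $\mu$ is Lebesgue or counting measure, respectively.
2. The support of $F^*$ is a compact subset of the interior of $\Theta$.
3. With probability 1, $\liminf a_n/\log n>0$ and $a_n/n\to0$.

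Conditions 1 and 2 are assumed throughout. Both families can be written as

$$p_F=\phi f_\nu,\qquad f_\nu(y)=\int e^{xy}\,d\nu(x).$$

EXAMPLE 1 (Normal mean). Take $\phi$ to be the standard normal density, $x=\theta$ and $d\nu=e^{-\theta^2/2}dF$.

EXAMPLE 2 (Poisson). Take $\phi(y)=1/y!$, $x=\log\theta$ and $d\nu=e^{-\theta}dF$. An atom at $\theta=0$ is obtained as a limit.

Let $\nu_*$ and $f_*$ correspond to $F^*$, and fix $M\ge1$ such that $\nu_*$ is carried by $[-M,M]$. Then $|(\log f_*)'|\le M$. Positive constants $c,C$ may depend on $F^*$ and may change from line to line.

Put $r_F=p_F/p_*$, $H^2(F)=\int(\sqrt{p_F}-\sqrt{p_*})^2d\mu$ and

$$D(F)=\frac12\int\frac{(p_F-p_*)^2}{\max(p_F,p_*)}\,d\mu.$$

Comparing integrands, and using $r-1-\log r\ge(r-1)^2/\{2\max(1,r)\}$, we get

$$\tfrac12H^2(F)\le D(F)\le2H^2(F),\qquad D(F)\le K(F^*,F). \tag{6}$$

LEMMA 1. *For every $F$, in the Poisson case $\sqrt{p_F}\le\sqrt{p_*}+\sqrt{2D(F)}$. In the normal case, for $0<s\le1$,*

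$$\sqrt{p_F(y)}\le e^{(|y|+M+1)s}\big\{\sqrt{p_*(y)}+\sqrt{D(F)/s}\big\}.$$

PROOF. The first claim follows from (6). For the second, let $t=(|y|+M+1)s$. On $[y-s,y+s]$, both $\log\phi$ and $\log p_*$ stay within $t$ of their values at $y$. Since $p_F/\phi$ is convex, $p_F(y)$ is at most $e^t$ times the average of $p_F$ over this interval. By the triangle inequality, the square root of that average is at most $e^{t/2}\sqrt{p_*(y)}+H(F)/\sqrt{2s}$. □

### 3.1. A uniform bound for the likelihood

Fix $0<\gamma<1$. For small $\varepsilon>0$, let $\ell=\log(1/\varepsilon)$ and $\mathscr B=\{F:D(F)\le\varepsilon^2\}$. Let $\tilde p=p_*$ in the Poisson case and $\tilde p(y)=p_*(y)/(1+|y|)$ in the normal case. There is a $C\ge1$ such that, for $F\in\mathscr B$ and $u>0$,

$$r_F\le\bar r:=C(1+\varepsilon^2/\tilde p),\qquad \mathbb P\{\tilde p(Y_1)<u\}\le Cu. \tag{7}$$

The first bound is Lemma 1 with $s=1/(|y|+M+1)$. The second holds because $\tilde p$ is eventually monotone in each tail, and the probability beyond a distant point $y$ is at most $C\tilde p(y)$.

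Set $\Omega=\{\tilde p\ge\gamma\varepsilon^2\}$. Suprema over $\mathscr B$ are measurable, since $\mathscr B$ is weakly separable and $p_F(y)$ is weakly continuous in $F$.

LEMMA 2. *Let $\sigma_i$ be independent symmetric signs, independent of the sample. For fixed $\gamma$, as $\varepsilon\to0$ and uniformly in $n$,*

$$\mathbb E\sup_{F\in\mathscr B}\Big|\sum_{i\le n}\sigma_i\{(r_F-1)1_\Omega\}(Y_i)\Big|=o(\varepsilon\sqrt{n\ell}).$$

PROOF. Norms in this proof are those of $L^2(p_*d\mu)$. By (7), $\|(r_F-1)1_\Omega\|^2\le C\varepsilon^2/\gamma$. For the unit ball of a linear space of dimension $d$, expansion in an orthonormal basis bounds the expected supremum by $\sqrt{nd}$. In the Poisson case $\Omega$ has $O(\ell/\log\ell)$ points, which proves the result.

In the normal case we expand $(r_F-1)1_\Omega=\sum_jc_j(F)u_j$ in functions $u_j$ that do not depend on $F$. We show that, after $o(\ell)$ fixed terms are removed, $\sum_j\sup_{\mathscr B}|c_j|\,\|u_j\|\le2\varepsilon$. This suffices. The remaining terms contribute at most $2\varepsilon\sqrt n$, and the sum of the removed terms has norm $O(\varepsilon)$ and lies in a space of dimension $o(\ell)$.

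For small $\varepsilon$, $\Omega\subset[-T,T]$ with $T=2\sqrt\ell+M+1$. Write $f=p_F/\phi=f_1+f_2$, splitting the integral into $|x|\le R$ and $|x|>R$, where $R=\sqrt\ell/\log\ell$. The Taylor coefficients of $f_1-f_*$ are bounded by $2R^j/j!$, and $\|y^j1_\Omega/f_*\|\le CT^j$. In the resulting expansion of $(f_1-f_*)1_\Omega/f_*$, the terms with $j>3\ell/\log\log\ell$ therefore total at most $\varepsilon$.

To treat $f_2$, put $s=\ell^{-1/2}$, $k=\lceil2\ell/\log\ell\rceil$ and $\lambda=\ell/\sqrt{\log\ell}$. The central difference of order $2k$ and step $s$ multiplies $e^{xy}$ by $\{2\sinh(xs/2)\}^{2k}$. This factor is nonnegative, at least $(Rs)^{2k}$ for $|x|>R$, and at most $(2Ms)^{2k}$ for $|x|\le M$. Applying the difference to $f=f_*+(f-f_*)$ gives

$$f_2(y)\le(2M/R)^{2k}f_*(y)+(\log\ell)^{2k}\sum_{|j|\le k}\binom{2k}{k+j}|f-f_*|(y+js). \tag{8}$$

Here $(2M/R)^{2k}\le\varepsilon$ and $(2\log\ell)^{2k}=e^{O(\lambda)}$.

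Let $y^2\le T^2+\lambda$, so that $\varepsilon^2\le e^{O(\lambda)}\phi(y)$, and let $W=[y-(k+1)s,\,y+(k+1)s]$. On $W$, both $f_*$ and $\phi/\phi(y)$ are $e^{O(\lambda)}$. Hence (7) gives $\max(p_F,p_*)\le e^{O(\lambda)}\phi(y)$ on $W$. By the Cauchy–Schwarz inequality,

$$\int_W|f-f_*|\le\varepsilon e^{O(\lambda)}e^{y^2/4}.$$

Average (8) over $[y-s,y+s]$ and use the convexity of $f_2$. This gives $f_2(y)\le\varepsilon e^{O(\lambda)}e^{y^2/4}$.

The entire function $q(z)=e^{-z^2/4}f_2(z)$ satisfies $|q(y+iv)|\le e^{v^2/4}q(y)$. It is therefore bounded by $\varepsilon e^{O(\lambda)}$ inside the ellipse with foci $\pm T$ and minor semiaxis $\sqrt\lambda$. By Cauchy's estimate, its $j$th Chebyshev coefficient on $[-T,T]$ is at most $\varepsilon e^{O(\lambda)}(1+\sqrt\lambda/T)^{-j}$ in absolute value. Multiply the Chebyshev series by $e^{y^2/4}1_\Omega/f_*$, whose norm is $e^{O(\lambda)}$. We obtain an expansion of $f_21_\Omega/f_*$ in which the terms with $j>C\sqrt{\ell\lambda}$ total at most $\varepsilon$. Finally, $\sqrt{\ell\lambda}=o(\ell)$. □

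The next proof uses the standard device of mixing with the true density [see van de Geer (2000)], and dyadic blocks of sample sizes as in Gassiat and van Handel (2013).

THEOREM 1. *Under conditions 1 and 2, for each $0<\delta<1$ there is an $\eta>0$ such that, with probability 1, for all large $n$ and every distribution $F$ on $\Theta$,*

$$l_n(F)-l_n(F^*)\le\delta\log n-(1-\delta)n\min\{D(F),\eta\}. \tag{9}$$

PROOF. Let $\tau=\delta/13$ and $g_F=(1-\tau)^{-1}\log\{\tau+(1-\tau)r_F\}$. By concavity, $g_F\ge\log r_F$. As a function of $r_F-1$, $g_F$ vanishes at 0 and has Lipschitz constant $1/\tau$, so $g_F\ge-1/\tau$. Since $D(\tau F^*+(1-\tau)F)\ge(1-\tau)^2D(F)$, (6) gives $\mathbb Eg_F\le-(1-\tau)D(F)$.

By (7), $\mathbb P(Y_1\notin\Omega)\le C\gamma\varepsilon^2$ and $\mathbb E\,\bar r^{1/2}1_{\Omega^c}\le C\sqrt\gamma\,\varepsilon^2$. Fix $\gamma$ so small that these are at most $\tau^2\varepsilon^2$ and $\tau\varepsilon^2/4$, respectively. For $F\in\mathscr B$,

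$$l_k(F)-l_k(F^*)\le-(1-\tau)kD(F)+\tau k\varepsilon^2+S_k+Z_k, \tag{10}$$

where

$$S_k=\sum_{i\le k}(1_{\Omega^c}\log\bar r)(Y_i),\qquad Z_k=\sup_{F\in\mathscr B}\Big|\sum_{i\le k}\{(g_F1_\Omega)(Y_i)-\mathbb Eg_F1_\Omega\}\Big|.$$

The sequence $S_k$ is nondecreasing, and $\mathbb Ee^{S_n/2}\le e^{\tau n\varepsilon^2/4}$. Hence $\mathbb P(S_n>\tau n\varepsilon^2)\le e^{-\tau n\varepsilon^2/4}$.

Symmetrization and contraction [Ledoux and Talagrand (1991), Lemma 6.3 and Theorem 4.12] bound $\mathbb EZ_n$ by $4/\tau$ times the expectation in Lemma 2. So there is an $\varepsilon_0$ such that $\mathbb EZ_n\le\tau n\varepsilon^2/2$ whenever $\varepsilon\le\varepsilon_0$ and $n\varepsilon^2\ge\ell$. The summands in $Z_n$ are bounded by a constant $b$ and have variance at most $v=O(\varepsilon^2)$, with constants depending on $\tau$ and $\gamma$. Bousquet's (2002) inequality gives

$$\log\mathbb Ee^{t(Z_n-\mathbb EZ_n)}\le t^2(nv+2b\,\mathbb EZ_n),\qquad0\le t\le1/b.$$

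Applying Doob's inequality to the submartingale $e^{tZ_k}$, with $t$ small and fixed, we find that $\mathbb P(\max_{k\le n}Z_k>\tau n\varepsilon^2)\le e^{-cn\varepsilon^2}$, where $c$ depends on $\delta$.

Use these bounds with $n=2^j$, $j\ge2$, and $\varepsilon^2=2^i(\log n)/n\le\varepsilon_0^2$, $i\ge0$. The probabilities are summable over $(i,j)$. With probability 1, therefore, the last three terms of (10) total at most $3\tau n\varepsilon^2$ for all large $j$, all such $i$ and all $k\le n$.

Let $\eta=\varepsilon_0^2/2$, $n/2<k\le n$ and $D(F)\le\eta$. The least grid value $\varepsilon^2\ge D(F)$ satisfies $n\varepsilon^2\le2\log k+4kD(F)$. This proves (9) for such $F$.

If $D(F)>\eta$, choose $0<t<1$ so that $F_t=(1-t)F^*+tF$ has $D(F_t)=\eta$. By concavity, $l_n(F)-l_n(F^*)\le t^{-1}\{l_n(F_t)-l_n(F^*)\}$. The bound (9) for $F_t$ is negative for large $n$, so it holds for $F$ as well. □

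### 3.2. Approximation by finite mixtures

In this subsection $m^*=\infty$ and $N=2m$. Given distinct real *nodes* $y_1,\ldots,y_N$ and a vector $\xi\in[-M,M]^m$, put

$$P(y)=\prod_{i=1}^N(y-y_i),\qquad\omega_\xi(x)=\prod_{j=1}^m(x-\xi_j)^2.$$

The arithmetic means of the nodes and of the $\xi_j$ are $\bar y$ and $\bar\xi$. To compare successive orders we need the remainder of exponential interpolation up to a bounded factor.

LEMMA 3. *For each real $y$ there are coefficients $c_i$ such that*

$$g_{\xi,y}(x):=e^{xy}-\sum_{i=1}^Nc_ie^{xy_i}=\frac{P(y)\,\omega_\xi(x)}{N!}\,\rho(x,y),\qquad\rho>0. \tag{11}$$

*If all $|y_i|\le4\sqrt m$, then for $|x|\le M$ and all $y$,*

$$\log\rho(x,y)=\bar\xi y+(x-\bar\xi)\bar y+O(1+y^2/m), \tag{12}$$

*with a constant that depends only on $M$.*

PROOF. For $a,b\in\mathbb R^N$, let $B=U\operatorname{diag}(a)U^*$, where $U$ is a Haar-distributed unitary matrix, and put $I_N(a,b)=\mathbb E\exp\sum_ib_iB_{ii}$. This function is positive, continuous and symmetric in $a$ and $b$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) is

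$$\det(e^{a_ib_j})=\frac{\prod_{i<j}(a_j-a_i)(b_j-b_i)}{1!\,2!\cdots(N-1)!}\,I_N(a,b).$$

Let $\mathbf y=(y_1,\ldots,y_N)$, and first let $\mathbf x\in\mathbb R^N$ have distinct entries. Divide the determinant for $(\mathbf x,x),(\mathbf y,y)$ by that for $\mathbf x,\mathbf y$, and expand along the last row. The Vandermonde factor in $\mathbf x$ cancels in each coefficient. We may therefore let $\mathbf x\to(\xi_1,\xi_1,\ldots,\xi_m,\xi_m)$. This gives (11) with

$$\rho=I_{N+1}\big((\mathbf x,x),(\mathbf y,y)\big)\big/I_N(\mathbf x,\mathbf y).$$

We next bound the gradient of $\log I_N$, using the usual integration by parts on the unitary group. Let $\langle\cdot\rangle$ denote expectation under the law tilted by $\exp\sum_kb_kB_{kk}$. By invariance, the derivative of $B_{ij}\exp\sum_kb_kB_{kk}$ in the direction $SB-BS$ has mean 0 for skew-Hermitian $S$. By complex linearity the same holds for every $S$. Taking $S$ to be the $(i,j)$ matrix unit gives

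$$\langle B_{ii}-B_{jj}\rangle=(b_i-b_j)\langle|B_{ij}|^2\rangle.$$

Average over $j$ and use $\sum_j|B_{ij}|^2\le\max_ja_j^2$. The result is

$$\Big|\frac{\partial}{\partial b_i}\log I_N(a,b)-\bar a\Big|\le\frac1N\max_j|b_i-b_j|\,\max_ja_j^2. \tag{13}$$

Now let $R=\max(|y|,4\sqrt m)$, and let $B$ have size $N+1$ and eigenvalues $(\mathbf y,y)$. Write $B_0$ for its last diagonal entry and $\mathbf z$ for the eigenvalues of its leading $N\times N$ block. Conjugating this block by an independent Haar unitary matrix shows that

$$\rho=\mathbb E\big\{e^{xB_0}I_N(\mathbf x,\mathbf z)/I_N(\mathbf x,\mathbf y)\big\}.$$

When sorted, both $\mathbf z$ and $\mathbf y$ interlace $(\mathbf y,y)$, so $\sum_i|z_i-y_i|\le2R$. Also $\sum_i(z_i-y_i)=y-B_0$. Integrating (13) from $\mathbf y$ to $\mathbf z$ gives

$$\log\{I_N(\mathbf x,\mathbf z)/I_N(\mathbf x,\mathbf y)\}=\bar\xi(y-B_0)+O(R^2/N).$$

Finally, $\mathbb Ee^{tB_0}=I_{N+1}((\mathbf y,y),(0,\ldots,0,t))$. By (13), its logarithm is $t\bar y+O(R^2/N)$ for $|t|\le2M$. Taking $t=x-\bar\xi$ proves (12). □

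The following is the classical Markov–Krein form of Gauss quadrature.

LEMMA 4. *For any $N$ distinct nodes there is a positive measure $\nu$ with $m$ atoms in $[-M,M]$ such that $\Delta=f_*-f_\nu$ vanishes at the nodes. If $\nu$ is any such measure and $\xi$ lists its atoms, then*

$$|\Delta(y)|=\int|g_{\xi,y}|\,d\nu_*\le\int|g|\,d\nu_*$$

*for every $g(x)=e^{xy}-\sum_ic_ie^{xy_i}$ that satisfies $P(y)g\ge0$ on $[-M,M]$.*

PROOF. The $2m$ functions $e^{xy_i}$ form a Chebyshev system on $[-M,M]$. For such a system, the integrals against a positive measure of infinite support are reproduced by a positive measure with $m$ atoms [Karlin and Studden (1966), Chapter II]. This gives $\nu$.

For every $g$ of the stated form, $\Delta(y)=\int g\,d\nu_*-\int g\,d\nu$. When $g=g_{\xi,y}$ the last integral vanishes. This proves the equality and shows that $\Delta(y)$ has the sign of $P(y)$. For general $g$ and $P(y)\ne0$, it follows that $|\Delta(y)|=\int|g|\,d\nu_*-\int|g|\,d\nu$. □

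Let $J_m=[-4\sqrt m,4\sqrt m]$ in the normal case, and $J_m=\{0,1,\ldots,N+\lceil m^{2/3}\rceil\}$ in the Poisson case. With $w=\phi/f_*$, define the truncated chi-square error

$$E_m=\inf_\nu\int_{J_m}(f_*-f_\nu)^2w\,d\mu.$$

The infimum is over all positive measures on $\mathbb R$ with at most $m$ atoms. The next lemma adapts a known property of best approximation by exponential sums [Kammler (1979), Braess (1986)].

LEMMA 5. *The value $E_m$ is positive and is attained by a measure $\nu_m$ with exactly $m$ atoms, all in $[-M,M]$. The error $\Delta_m=f_*-f_{\nu_m}$ has $N$ distinct zeros in the convex hull of $J_m$. The function $\psi(x)=\int_{J_m}e^{xy}\Delta_mw\,d\mu$ has a double zero at each atom.*

PROOF. We use Laguerre's rule of signs [see Karlin (1968)]. For a nonzero signed measure of compact support, the number $Z$ of real zeros of its Laplace transform, counted with multiplicity, is at most the number $S$ of its sign changes.

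Restrict the atoms to $[-M',M']$, where $M'>M$. A minimizer $\nu$ exists by compactness, since the total mass is bounded on sublevel sets. Define $\Delta$ and $\psi$ from this $\nu$. Since $Z(\Delta)\le S(\nu_*-\nu)\le N$, the minimum is positive.

Varying the weights shows that $\psi=0$ at the atoms. Hence $\int\psi\,d\nu_*=\int_{J_m}\Delta^2w\,d\mu>0$. If there were fewer than $m$ atoms, adding one at a point where $\psi>0$ would reduce the error. So there are $m$ atoms. Suppose $k$ of them are at $\pm M'$. At the others $\psi'=0$, and thus

$$N-k\le Z(\psi)\le S(1_{J_m}\Delta w\,d\mu)\le Z(\Delta)\le S(\nu_*-\nu)\le N-k. \tag{14}$$

Equality holds throughout.

Suppose $M'$ is an atom. Then $\Delta<0$ near $+\infty$. By (14), every zero of $\Delta$ is accounted for by a sign change on $J_m$. The last sign of $1_{J_m}\Delta w\,d\mu$ is therefore negative, and $\psi<0$ near $+\infty$. Again by (14), $M'$ is the largest zero of $\psi$ and is simple, so $\psi'(M')<0$. Moving this atom to the left then reduces the error, a contradiction. The same argument excludes $-M'$, so $k=0$.

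Now (14) supplies the $N$ zeros. It also gives $S(\nu_*-\nu)=N$, which is impossible if an atom lies outside $[-M,M]$. The minimum consequently does not depend on $M'$, and it equals $E_m$. □

Put $v_m=1$ in the normal case and $v_m=\int\theta^{2m}dF^*$ in the Poisson case.

LEMMA 6. *As $m\to\infty$, the following hold:*

(a) $E_m=h_m^2\,e^{O(\sqrt m)}/(N!\,v_m)$.

(b) $\min_{J_m}p_*\ge e^{cm}E_m$, *and* $\Delta_m/f_*\to0$ *uniformly on* $J_m$.

(c) $\int_{J_m^c}\Delta_m^2w\,e^{6M\operatorname{dist}(y,J_m)}d\mu=o(E_m)$.

(d) $E_{m+1}\le CE_m/m^2$.

PROOF. Take as nodes the zeros of $\Delta_m$, and let $\xi$ list the atoms of $\nu_m$.

*Normal case.* Write $\|P\|^2=\int P^2\phi$, and let $\mathrm{He}_k$ be the monic Hermite polynomials. Mehler's formula gives $\sum_k3^{-k}\mathrm{He}_k(y)^2/k!=(9/8)^{1/2}e^{y^2/4}$. By the Cauchy–Schwarz inequality, $P^2\phi\le9^me^{-y^2/4}\|P\|^2$. Therefore

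$$\int_{J_m^c}P^2\phi\,e^{y^2/20}\,dy\le Ce^{-m}\|P\|^2. \tag{15}$$

Let $A=\int\omega_\xi\,d\nu_*$, so that $ch_m\le A\le(2M)^N$. Lemmas 3 and 4 give

$$\Delta_m^2w=(A/N!)^2P^2\phi\,\exp\{O(\sqrt m+|y|+y^2/m)\}.$$

Together with (15), this yields $E_m=(A/N!)^2\|P\|^2e^{O(\sqrt m)}$ and (c). Since $P$ is monic, $\|P\|^2\ge N!$, which proves the lower bound in (a).

For the upper bound, apply Lemma 4 with the zeros of $\mathrm{He}_N$ as nodes; they lie in $[-2\sqrt N,2\sqrt N]\subset J_m$. Use $g=g_{\zeta,y}$, where $\zeta$ lists the zeros of the $m$th orthogonal polynomial of $F^*$. On $J_m$ the error is at most $|\mathrm{He}_N(y)|\,h_me^{O(\sqrt m)}/N!$, and (a) follows.

Part (b) holds because $E_m\le C^m/N!$, while on $J_m$ we have $p_*\ge e^{-Cm}$ and $|\Delta_m|/f_*\le C^mm^m/N!$.

For (d), add two new nodes in $[-1,1]$ to the zeros of $\Delta_m$, and replace $\xi$ by $(\xi,0)$. This changes $\bar\xi$ by $O(1/m)$ and $\bar y$ by $O(m^{-1/2})$. By (12), $\rho$ changes by a bounded factor for $y\in J_{m+1}$. The function (11) is thus multiplied in absolute value by at most $C(1+y^2)/N^2\le C/m$. By Lemma 4, the error $\widetilde\Delta$ of the quadrature with $m+1$ atoms satisfies $|\widetilde\Delta|\le C|\Delta_m|/m$ on $J_{m+1}$. Now integrate and use (c).

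*Poisson case.* Regard all measures as measures in $\theta=e^x$, and put $\beta=e^M$. For $k\le y$,

$$w(y)/w(k)\le\beta^{y-k}\,k!/y!.$$

Consider first any positive $\nu$ with $m$ atoms in $[1/\beta,\beta]$. Put $\Delta=f_*-f_\nu$, $u=|\Delta|\sqrt w$ and $U=\max_{k\le N}u(k)$. List the atoms, each twice, as $z_1,\ldots,z_N$, and let $Q_j=\prod_{i\le j}(\theta-z_i)$. The integrals $\Lambda_j=\int Q_j\,d(\nu_*-\nu)$ satisfy

$$|\Lambda_j|\le\sum_{k\le j}\binom jk\beta^{j-k}|\Delta(k)|. \tag{16}$$

For an integer $y\ge N$, Newton's interpolation formula reads

$$\theta^y=\sum_{j<N}d_{yj}Q_j(\theta)+d_{yN}(\theta)Q_N(\theta), \tag{17}$$

where $0\le d_{yj}\le\binom yj\beta^{y-j}$ for $j\le N$ and $0\le\theta\le\beta$. The polynomial $Q_N$ is nonnegative and vanishes at the atoms. Hence $|\Delta(y)|\le\sum_{j\le N}\binom yj\beta^{y-j}|\Lambda_j|$. Using (16) and $y!/k!\le y^{y-k}$, we get

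$$u(y)\le U\sum_{k\le j\le N}\frac{(C\sqrt y)^{y-k}}{(y-j)!\,(j-k)!}\le Ue^{C\sqrt y}\sum_{t\ge y-N}\frac{(C\sqrt y)^t}{t!}. \tag{18}$$

For the ordinary Gauss quadrature of $\nu_*$, we have $\Delta(k)=0$ for $k<N$ and $0\le\Delta(N)\le h_m$. So (18) gives $E_m\le h_m^2w(N)e^{O(\sqrt m)}$.

From now on let $\nu=\nu_m$, for which $U^2\le E_m$. By (16),

$$ch_m\sqrt{w(N)}\le\Lambda_N\sqrt{w(N)}\le Ue^{C\sqrt N}.$$

Since $w(N)=1/\{N!f_*(N)\}$ and $cv_m\le f_*(N)\le v_m$, this completes (a).

Let $b$ be the largest support point of $F^*$. Then $h_m\le(b/2)^N$ and $f_*(N)\ge c(3b/4)^N$. By (a), $E_m/p_*(N)$ is exponentially small in $m$. The ratio $(y+1)p_*(y+1)/p_*(y)$ lies in $[1/\beta,\beta]$, so $\min_{J_m}p_*\ge p_*(N)e^{-o(m)}$. This proves (b), because $(\Delta_m/f_*)^2\le E_m/p_*$ on $J_m$.

If $y=N+t$ with $t>m^{2/3}$, then $\sqrt y\le2t^{3/4}$, and (18) gives $u(y)\le\sqrt{E_m}\,(Ct^{-1/4})^t$. This proves (c).

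For (d), apply Lemma 4 with the nodes $0,1,y_1+2,\ldots,y_N+2$. At the point $y+2$, $y\ge0$, the function $e^{2x}g_{\xi,y}(x)$ has the required form and sign. The new error therefore vanishes at 0 and 1 and satisfies $|\widetilde\Delta(y+2)|\le\beta^2|\Delta_m(y)|$. Thus

$$E_{m+1}\le C\sum_{y\ge0}u(y)^2/(y+1)^2.$$

By (c), the terms with $y\ge m$ contribute $O(E_m/m^2)$.

It remains to bound $u(k)$ for $k<m$. By Lemma 5, $Q_N$ divides the polynomial $\sum_{y\in J_m}\Delta_m(y)w(y)\theta^y$. By (17), the remainder of $\theta^y$ modulo $Q_N$ has coefficients bounded by $(1+2\beta)^y$. Setting the coefficient of $\theta^k$ in the total remainder equal to 0 gives

$$u(k)\sqrt{w(k)}\le\sum_{y\in J_m,\ y\ge N}C^yu(y)\sqrt{w(y)}\le(C^mE_m/N!)^{1/2}.$$

For $k<m$ we have $1/w(k)\le C^mm!$, so $u(k)^2\le C^mE_m/m!$. This proves (d). □

THEOREM 2. *Assume conditions 1 and 2 and $m^*=\infty$. Then, as $m\to\infty$:*

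(i) $K_{m+1}\le CK_m/m^2$ *and* $K_m=h_m^2\,e^{O(\sqrt m)}/\{(2m)!\,v_m\}$. *In particular,* $K_m\le C^m/(2m)!$.

(ii) $\inf_{F\in\mathscr F_m}D(F)\sim K_m$.

(iii) *There are $G_m\in\mathscr F_m$ and $K_m'\sim K_m$ such that*

$$\int(p_*/p_{G_m})^\tau p_*\,d\mu\le\exp\{\tau(1+\tau)K'_m\},\qquad0<\tau\le1.$$

PROOF. Let $r=f_{\nu_m}/f_*$. Since $|(\log r)'|\le2M$, Lemma 6(b) gives $r\ge\frac12e^{-2M\operatorname{dist}(y,J_m)}$ for large $m$. By Lemma 6(b) and (c),

$$K_m':=\frac12\int(r-1)^2\min(1,r)^{-3}p_*\,d\mu\sim E_m/2.$$

Let $s=\int rp_*\,d\mu$, and define $G_m$ by $p_{G_m}=rp_*/s$. Taylor's formula for $r^{-\tau}$ shows that the integral in (iii) is at most

$$s^\tau\{1-\tau(s-1)+\tau(1+\tau)K_m'\}\le\exp\{\tau(1+\tau)K'_m\}.$$

Jensen's inequality, followed by $\tau\to0$, then gives $K_m\le K_m'$.

Conversely, suppose $F\in\mathscr F_m$ and $D(F)\le E_m$. Lemma 1, with step $1/m$, and Lemma 6(b) give $r_F\le1+o(1)$ on $J_m$, uniformly in $F$. Hence

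$$2D(F)\ge(1-o(1))\int_{J_m}(r_F-1)^2p_*\,d\mu\ge(1-o(1))E_m.$$

A Poisson atom at 0 is covered by continuity, since $J_m$ is finite. By (6),

$$(1-o(1))E_m/2\le\inf_{\mathscr F_m}D\le K_m\le K'_m\sim E_m/2.$$

All three assertions now follow, (i) by Lemma 6(a) and (d). □

### 3.3. The likelihood of the constrained estimators

Write $L_m=l_n(F^*)-l_n(\hat F_m)$. The next result replaces this random quantity by $nK_m$, uniformly over a growing range of orders.

THEOREM 3. *Assume conditions 1 and 2 and $m^*=\infty$. With probability 1, for every $\delta>0$ there is an $m_0$ such that, for all large $n$,*

$$|L_m-nK_m|\le\delta(nK_m+\log n),\qquad m_0\le m\le2\log n.$$

PROOF. It is enough to consider rational $\delta<1$. Since $K_m\to0$, the lower bound on $L_m$ follows from Theorem 2(ii) and Theorem 1 with $\delta/2$.

For the upper bound let $\tau=\delta/2$. By Theorem 2(iii),

$$\exp\big[\tau\{l_n(F^*)-l_n(G_m)\}-n\tau(1+\tau)K_m'\big]$$

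is a nonnegative supermartingale in $n$ that starts at 1. The probability that it ever exceeds $m^2$ is at most $m^{-2}$. By the Borel–Cantelli lemma, for all large $m$ and every $n$,

$$L_m\le l_n(F^*)-l_n(G_m)\le(1+\tau)nK_m'+(2/\tau)\log m.$$

The last term is $o(\log n)$ in the stated range. □

### 3.4. Concentration of the maximum-penalized-likelihood estimator

THEOREM 4. *Assume conditions 1–3, and let $m_n$ be given by (4). With probability 1, the following hold:*

(i) *If $m^*<\infty$, then $\hat m_n=m^*$ for all large $n$, and $nD(\hat F_{\hat m_n})/a_n\to0$.*

(ii) *If $m^*=\infty$, then $\hat m_n\in\{m_n,m_n+1\}$ for all large $n$, and*

$$\limsup_{n\to\infty}\frac{nK_{\hat m_n}}{a_n}\le1\le\liminf_{n\to\infty}\frac{nK_{\hat m_n-1}}{a_n}. \tag{19}$$

(iii) *If $m^*=\infty$, then $\limsup_n nD(\hat F_{\hat m_n})/a_n\le1$, with equality for BIC.*

PROOF. Leroux's Theorem 4 applies to both families when $F^*$ satisfies condition 2 (see his Examples 1 and 3), and gives $\liminf\hat m_n\ge m^*$. Fix a sample path on which this holds, together with condition 3, Theorem 1 for all rational $\delta$ and, if $m^*=\infty$, Theorem 3. Write $\hat m=\hat m_n$. This integer minimizes $L_m+ma_n$. Theorem 1 and condition 3 give

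$$\inf_{m\ge1}L_m\ge-o(a_n). \tag{20}$$

(i) Here $L_{m^*}\le0$, so (20) excludes all $m>m^*$ for large $n$. Since $l_n(\hat F_{m^*})\ge l_n(F^*)$, the second assertion follows from (9).

(ii) Let $\bar m=\lceil\log n\rceil$. By Theorem 2(i), $nK_{\bar m}\to0$. Theorem 3 then gives $L_{\bar m}=o(a_n)$, and (20) implies $\hat m\le\bar m$ for large $n$. Since $\hat m\to\infty$, Theorem 3 yields

$$L_m=(1+o(1))nK_m+o(a_n),\qquad m=\hat m-1,\ \hat m,\ \hat m+1. \tag{21}$$

Comparison of $\hat m$ with its two neighbors gives

$$L_{\hat m}-L_{\hat m+1}\le a_n\le L_{\hat m-1}-L_{\hat m}.$$

Substituting (21) and using $K_{m+1}/K_m\to0$ proves (19).

For large $n$, the first inequality in (19) gives $nK_{\hat m}\le2a_n$, so $\hat m\ge m_n$. The second, with $K_{\hat m-2}/K_{\hat m-1}\to\infty$, gives $nK_{\hat m-2}>2a_n$. Hence $m_n\ge\hat m-1$.

(iii) By (19) and (21), $L_{\hat m}\le(1+o(1))a_n$. Inequality (9) gives

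$$(1-\delta)n\min\{D(\hat F_{\hat m}),\eta\}\le(1+o(1))a_n+\delta\log n.$$

Since $a_n=o(n)$, the minimum is eventually $D(\hat F_{\hat m})$. Letting $\delta\to0$ proves the upper bound.

Now let $a_n=\log n$ and fix $0<\delta<1$. For large $m$, let $n=n(m)$ be the greatest integer with $nK_m\le(1-\delta)\log n$. Along this sequence $nK_m/\log n\to1-\delta$, and (19) forces $\hat m_n\le m$ eventually. By Theorem 2(ii), $D(\hat F_{\hat m_n})\ge(1-o(1))K_m$. The upper limit is therefore at least $1-\delta$. □

COROLLARY. *Assume conditions 1 and 2 and $m^*=\infty$, and let $\hat m_n$ be selected by BIC.*

(i) *There is a nonrandom set of integers of logarithmic density 0 such that, with probability 1,*

$$\hat m_n=\min\{m:\ nK_m\le\log n\}$$

*for all large $n$ outside this set.*

(ii) *Suppose $h_m^{1/(2m)}\to\kappa>0$. Then (5) holds with probability 1, where $\kappa_0=\kappa^2$ in the normal case and $\kappa_0=\kappa^2/b$ in the Poisson case, $b$ being the largest support point of $F^*$.*

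PROOF. (i) By (19), the equality holds for large $n$ unless $nK_m/\log n\in[1/2,2]$ for some $m$. For each $m$, these exceptional $n$ contribute $O(1)$ to $\sum1/n$. By Theorem 2(i), only $o(\log n_1)$ values of $m$ produce exceptions below $n_1$.

(ii) Theorem 2(i) and Stirling's formula give

$$\log(1/K_m)=2m\{\log(2m)-1-\log\kappa_0+o(1)\}.$$

By (19), $N=2\hat m_n$ therefore satisfies $N\{\log N-1-\log\kappa_0+o(1)\}=\log n$. It follows that $\log N=\log\log n-\log\log\log n+o(1)$, and substitution gives (5). □

If $F^*$ has support $[a,b]$ and a density that is positive almost everywhere on it, the hypothesis of (ii) holds with $\kappa=(b-a)/4$. This is the Erdős–Turán criterion. More generally, for a measure that is regular in the sense of Stahl and Totik (1992), $\kappa$ is the logarithmic capacity of the support. Theorem 4 itself needs no such regularity.

The sharper conclusions have been obtained under narrower assumptions than Leroux's. They do not cover AIC, exponential mixtures or mixing distributions of unbounded support. In those cases the random part of the likelihood need not be small compared with the price of one component, and the present argument does not decide whether $\hat m_n$ concentrates on a bounded number of values.
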